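# A block extension of the αBB method for twice-differentiable NLPs: lower bounds that do not depend on the diagonal blocks of the interval Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

The αBB method underestimates a twice continuously differentiable function on a box by subtracting a quadratic term, whose parameters α must make an interval Hessian matrix positive semi-definite. In this paper, it is shown that diagonal blocks of this matrix can be set to zero before α is calculated, provided that accuracy is measured from the convex envelope and that minimization over one block of variables at a time is allowed. At any given point, a randomized procedure returns an affine function which always underestimates the function and, with high probability, is within the reduced quadratic term plus ε of the envelope. The number of single-block problems is polynomial in the dimension and in Γ/ε, where Γ bounds the scaled first derivatives and α parameters. These problems are tractable for blocks of bounded size, of bounded treewidth, or with a balanced sign pattern.

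Blocks of one variable are always available. They remove all negative diagonal entries from the scaled Gerschgorin formula, and from any other valid diagonal shift. The gain in accuracy can be arbitrarily large. Finally, for a family of dense interval Hessians with off-diagonal entries centred at zero, no method based on subexponentially many evaluations can improve the remaining error by a constant factor.

## 1. Introduction

Branch-and-bound algorithms for nonconvex nonlinear programs (NLPs) need rigorous lower bounds on boxes. The convex envelope of a function is its best convex underestimator and has the same minimum, but it cannot in general be computed at a cost polynomial in the number of variables. The αBB method of Maranas and Floudas (1994) subtracts a separable quadratic term instead. Adjiman, Dallwig, Floudas and Neumaier (1998) made this construction rigorous for general twice-differentiable functions. Their Theorem 3.1 accepts any diagonal shift that makes an interval Hessian matrix positive semi-definite, and their Theorem 3.13, the scaled Gerschgorin theorem, gives such a shift in closed form.

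Much of the later work improves either the shift or the form of the subtracted term. Hladík (2015) studied the choice of the scaling vector, while Skjäl and Westerlund (2014) and Nerantzis and Adjiman (2019) proposed further ways of calculating α. Exponential, piecewise quadratic and nondiagonal terms were introduced by Akrotirianakis and Floudas (2004), Meyer and Floudas (2005) and Skjäl *et al.* (2012). In each of these methods, the subtracted term has to overcome the negative curvature of the function along every coordinate. This contribution can dominate the error, as it does in the illustrative example of Adjiman *et al.* (1998).

Other approaches give up convexity of the intermediate underestimator. The edge-concave underestimator of Hasan (2018) attains its minimum at one of the $2^n$ vertices of the box. Zha *et al.* (2026) develop an arithmetic of separable estimators. Bach (2019) showed that a function whose mixed second derivatives are all nonpositive can be minimized by optimizing over one probability distribution per variable, whatever its diagonal second derivatives. Separable estimators and Bach's use of distributions are the closest antecedents of the present work.

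The main result, Theorem 3.1 below, requires the αBB condition only for the interval Hessian with chosen diagonal blocks replaced by zero. For blocks of one variable, no assumption on signs, sparsity or algebraic form is needed, and the scaled Gerschgorin parameters

$$\alpha_i=\max\Big\{0,\ \tfrac12\Big(\sum_{j\ne i}|a|_{ij}\frac{d_j}{d_i}-\underline a_{ii}\Big)\Big\} \tag{1}$$

are replaced by

$$\alpha_i=\max\Big\{0,\ \tfrac12\Big(\sum_{j\ne i}|a|_{ij}\frac{d_j}{d_i}-\max\{\underline a_{ii},0\}\Big)\Big\}. \tag{2}$$

Here $[\underline a_{ij},\overline a_{ij}]$ are the entries of the interval Hessian, $|a|_{ij}=\max\{|\underline a_{ij}|,|\overline a_{ij}|\}$ and $d>0$ is any scaling vector. The new parameters bound the distance to the convex envelope, and therefore the error of the lower bound on the minimum. They do not bound the distance to the function itself. The procedure is randomized, but randomness affects only its accuracy and never its validity. Its cost is polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$.

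The block underestimator is defined in Section 2. Section 3 contains the main theorem, its proof and its application to constrained problems. The size of the gain and the optimality of the remaining error are examined in Section 4.

## 2. Underestimating general nonconvex terms

Let $f\in C^2$ on the box $[x^L,x^U]\subset\mathbb R^n$, with widths $w_i=x_i^U-x_i^L>0$. Let $[H]=([\underline a_{ij},\overline a_{ij}])$ be a symmetric interval matrix containing the Hessian $H_f(x)$ at every point of the box. An interval matrix is called positive semi-definite if all its symmetric members are. The convex envelope of a continuous function $g$ is

$$\check g(x)=\inf\{\mathbb E\,g(Y):\ \mathbb EY=x\},$$

where $Y$ ranges over the random points of the box.

### 2.1. The αBB underestimator

For $\alpha\ge0$, put $\Delta=\operatorname{diag}(\alpha_i)$ and

$$Q_\alpha(x)=\sum_i\alpha_i(x_i-x_i^L)(x_i^U-x_i),\qquad d_{\max}(\alpha)=\max_xQ_\alpha(x)=\tfrac14\sum_i\alpha_iw_i^2 .$$

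Adjiman *et al.* (1998) showed that $f-Q_\alpha$ is convex if $[H]+2\Delta$ is positive semi-definite, and that (1) satisfies this condition for every symmetric interval matrix and every $d>0$.

The diagonal contribution cannot be avoided by changing the form of $Q_\alpha$. Suppose that $\psi\le0$ is any function such that $g+\psi$ is convex for all $g$ with Hessian in $[H]$. Taking $g$ quadratic shows that $\psi+\underline a_{ii}x_i^2/2$ is convex in $x_i$. Starting at the midpoint $x^M$ of the box, move each variable with $\underline a_{ii}<0$ independently to a uniformly chosen endpoint. Jensen's inequality, applied to one variable at a time, gives

$$-\psi(x^M)\ \ge\ \tfrac18\sum_i\max\{-\underline a_{ii},0\}\,w_i^2 . \tag{3}$$

### 2.2. The block underestimator

Let $\mathcal B=\{B_1,\dots,B_b\}$ be a family of disjoint subsets of $\{1,\dots,n\}$, called *blocks*. Let $C$ be the set of indices that belong to no block. Either $\mathcal B$ or $C$ may be empty. The point that agrees with $y$ on $B$ and with $z$ elsewhere is written $(y_B,z_{-B})$.

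**Definition 2.1.** The *reduced interval Hessian* $[H]_{\mathcal B}$ is obtained from $[H]$ by replacing entry $(i,j)$ by zero whenever $i$ and $j$ lie in the same block, including the case $i=j$. A *product distribution* is the law of a random point $Y$ of the box such that $Y_C$ is constant and $Y_{B_1},\dots,Y_{B_b}$ are independent. Put

$$f_{\mathcal B}(x)=\inf\{\mathbb Ef(Y):\ Y\text{ has a product distribution},\ \mathbb EY=x\}.$$

The *block underestimator* $\mathscr L$ is the convex envelope of $f_{\mathcal B}-Q_\alpha$.

If there are no blocks and $[H]+2\Delta$ is positive semi-definite, $\mathscr L$ is the αBB underestimator. In what follows, $\Gamma$ is a known number such that

$$\Gamma\ \ge\ w_i\max_x|\partial_if(x)|+2\alpha_iw_i^2\qquad\text{for all } i. \tag{4}$$

An affine change of variables maps the box to $[0,1]^n$. It multiplies entry $(i,j)$ of $[H]$ by $w_iw_j$ and $\alpha_i$ by $w_i^2$, and it preserves the semi-definiteness conditions. All proofs are given for the unit box.

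**Lemma 2.2.** *The block underestimator satisfies $\check f-Q_\alpha\le\mathscr L\le\check f$. On the unit box, $|\mathscr L(x)-\mathscr L(x')|\le\Gamma\|x-x'\|_1$.*

*Proof.* We have $\check f\le f_{\mathcal B}\le f$ and $Q_\alpha\ge0$, and $\check f-Q_\alpha$ is convex. This proves the first claim.

Let $x$ and $x'$ differ only in coordinate $i$, and let $\mathbb EY=x$. Replace $Y_i$ by

$$Y_i'=Y_i+\frac{x_i'-x_i}{1-x_i}(1-Y_i)\ \text{ if }x_i'>x_i,\qquad Y_i'=\frac{x_i'}{x_i}Y_i\ \text{ if }x_i'<x_i .$$

The new point lies in the box and has mean $x'$, and $\mathbb E|Y_i'-Y_i|=|x_i'-x_i|$. It has a product distribution if $Y$ does. Hence neither of the operations $g\mapsto g_{\mathcal B}$ and $g\mapsto\check g$ increases the Lipschitz constant in $x_i$. That of $Q_\alpha$ is $\alpha_i$, so the second claim follows from (4). □

## 3. Rigorous calculation of affine underestimators

The definition of $\mathscr L$ involves nonconvex minimizations in all $n$ variables. This section shows that, under a reduced shift condition, valid bounds as good as $\mathscr L$, up to any tolerance, can be obtained by working on one block at a time.

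### 3.1. The reduced shift condition

Let $\mathbb G=\{0,1/N,\dots,1\}$. A *block problem* for $B\in\mathcal B$ has the form

$$\min_{y_B\in\mathbb G^B}\ \sum_s\omega_s\,f(y_B,z^s_{-B})+\sum_{i\in B}u_i(y_i), \tag{5}$$

where the weights $\omega_s\ge0$, the points $z^s$ and the tables $u_i$ are given. Arithmetic operations, draws of uniform random numbers and evaluations of $f$ and $\nabla f$ are taken to be exact and of unit cost.

**Theorem 3.1.** *Let $\mathcal B$ be any family of blocks, and let $\alpha\ge0$ be such that*

$$[H]_{\mathcal B}+2\Delta\ \text{ is positive semi-definite.} \tag{6}$$

*Given a point $x$ of the box, $0<\varepsilon\le\Gamma$ and $0<\delta<1$, a randomized procedure computes an affine function $\ell$ with the following properties.*

1. *For every outcome of the random choices, $\ell\le f$ on the whole box.*
2. *With probability at least $1-\delta$,*
$$\ell(x)\ \ge\ \mathscr L(x)-\varepsilon\ \ge\ \check f(x)-Q_\alpha(x)-\varepsilon .$$

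*The procedure uses block problems with $N=\lceil6n\Gamma/\varepsilon\rceil$. The number of these problems, the number of terms in each, and the remaining work are bounded by a fixed polynomial in $n$, $\Gamma/\varepsilon$ and $\log(1/\delta)$.*

The proof has two parts. Section 3.2 associates a block-separable underestimator with any product distribution. Section 3.3 chooses a sequence of distributions for which the average of these underestimators is accurate at $x$. Condition (6) is assumed in both.

### 3.2. Block-separable underestimators

For a point $z$ of the box, define

$$s_z(y)=f(z)+\sum_{i\in C}\partial_if(z)(y_i-z_i)+\sum_{B\in\mathcal B}\big(f(y_B,z_{-B})-f(z)\big).$$

This is a truncated anchored decomposition of $f$ (see Kuo *et al.*, 2010), linearized in the variables of $C$.

**Lemma 3.2.** *For all $y,z$ in the box there is a symmetric $A\in[H]_{\mathcal B}$ such that $f(y)-s_z(y)=\frac12(y-z)^TA(y-z)$.*

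*Proof.* List the blocks and the single indices of $C$ as groups $G_1,G_2,\dots$. Let $h^r$ equal $y-z$ on $G_r$ and zero elsewhere, and put $k^r=h^1+\dots+h^{r-1}$. Then

$$f(z+k^r+h^r)-f(z+k^r)-f(z+h^r)+f(z)=\int_0^1\!\!\int_0^1(h^r)^TH_f(z+sh^r+tk^r)\,k^r\,ds\,dt .$$

Summed over $r$, the left-hand sides give $f(y)-f(z)-\sum_r(f(z+h^r)-f(z))$. On the right, each unordered pair $\{i,j\}$ from different groups occurs once. It contributes $(y_i-z_i)(y_j-z_j)$ times an average of $\partial_{ij}f$, and this average lies in $[\underline a_{ij},\overline a_{ij}]$. For $G_r=\{i\}\subseteq C$, Taylor's theorem gives

$$f(z+h^r)-f(z)=\partial_if(z)(y_i-z_i)+\tfrac12a_{ii}(y_i-z_i)^2$$

with $a_{ii}\in[\underline a_{ii},\overline a_{ii}]$. □

By (6), the remainder is at least $-\sum_i\alpha_i(y_i-z_i)^2$. Averaging this inequality over a random point $Z$ would produce the terms $\mathbb E(y_i-Z_i)^2$. The next lemma replaces them by the smaller terms $(\mathbb E|y_i-Z_i|)^2$. This step is responsible for the sharp constant in Theorem 3.1.

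**Lemma 3.3.** *Let $Z$ be a random point of the box such that $Z_C$ is constant and $Z_{B_1},\dots,Z_{B_b}$ are pairwise independent. Then, for every $y$ in the box,*

$$f(y)\ \ge\ \mathbb E\,s_Z(y)-\sum_i\alpha_i\big(\mathbb E|y_i-Z_i|\big)^2 .$$

*Proof.* For $i\neq j$, let $m_{ij}$ and $r_{ij}$ be the midpoint and radius of entry $(i,j)$ of $[H]_{\mathcal B}$. The minimum of $v^TAv$ over the symmetric $A\in[H]_{\mathcal B}$ is

$$\kappa(v)=\sum_{i\in C}\underline a_{ii}v_i^2+\sum_{i\ne j}\big(m_{ij}v_iv_j-r_{ij}|v_i||v_j|\big).$$

By Lemma 3.2, $f(y)-\mathbb Es_Z(y)\ge\frac12\mathbb E\kappa(y-Z)$.

Put $e_i=\mathbb E|y_i-Z_i|$. Since $|y_i-\mathbb EZ_i|\le e_i$, there are independent random variables $V_i\in\{-e_i,e_i\}$ with $\mathbb EV_i=y_i-\mathbb EZ_i$. We claim that $\mathbb E\kappa(y-Z)=\mathbb E\kappa(V)$. If $m_{ij}$ or $r_{ij}$ is nonzero, then $Z_i$ and $Z_j$ are independent, so the corresponding term has expectation $m_{ij}\,\mathbb EV_i\,\mathbb EV_j-r_{ij}e_ie_j$ on both sides. For $i\in C$, $Z_i$ is constant, so $(y_i-Z_i)^2=e_i^2=V_i^2$. This proves the claim.

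Finally, (6) gives $\kappa(V)\ge-2\sum_i\alpha_iV_i^2=-2\sum_i\alpha_ie_i^2$. □

**Lemma 3.4.** *Let $Y$ be a random variable in $[0,1]$ with mean $\mu$, and put $e(t)=\mathbb E|t-Y|$. Then $\mathbb E\,[e(Y)^2]\le\mu(1-\mu)$.*

*Proof.* Let $F(s)=\Pr(Y>s)$, so that $\int_0^1F=\mu$. For $t\in[0,1]$ we have $e(t)=\int_0^1|\mathbf 1_{t>s}-F(s)|\,ds$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,[e(Y)^2]\le\int_0^1\mathbb E\big(\mathbf 1_{Y>s}-F(s)\big)^2ds=\int_0^1(F-F^2)\,ds\le\mu-\mu^2 .\qquad\square$$

Lemma 3.3 needs only pairwise independence, which can be achieved exactly on a small set of points by a standard construction (Joffe, 1974). Let $p$ be a product distribution with constant part $c\in[0,1]^C$, and let $q\ge n$ be a prime. Draw independent points $W^0,\dots,W^{q-1}$ from $p$. For $u,v\in\{0,\dots,q-1\}$, define $Z^{uv}$ by

$$Z^{uv}_C=c,\qquad Z^{uv}_{B_r}=W_{B_r}^{(u+rv)\bmod q}\quad(r=1,\dots,b),$$

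and put

$$m(y)=\frac1{q^2}\sum_{u,v}s_{Z^{uv}}(y)-\sum_{i\notin C}\alpha_i\Big(\frac1q\sum_{a=0}^{q-1}|y_i-W_i^a|\Big)^2-\sum_{i\in C}\alpha_i\big((1-2c_i)y_i+c_i^2\big). \tag{7}$$

This is an affine function of $y_C$ plus one function of each block. By (4), it is $\Gamma$-Lipschitz in the 1-norm.

**Lemma 3.5.** *For every outcome of the draws, $m\le f$ on the box. Moreover, if $\mu$ is the mean of $p$, then*

$$\mathbb E\int m\,dp\ \ge\ \mathscr L(\mu)-\frac1{4q}\sum_i\alpha_i .$$

*Proof.* Fix the points $W^a$ and let $(u,v)$ be uniform. For $r\ne r'$, the map $(u,v)\mapsto(u+rv,\,u+r'v)$ is a bijection modulo $q$. The blocks of $Z^{uv}$ are therefore pairwise independent, and each is uniform over its $q$ sampled values. Lemma 3.3 gives $m\le f$, because $(y_i-c_i)^2\le(1-2c_i)y_i+c_i^2$ on $[0,1]$.

Now let the $W^a$ be random, and let $Y$ be an independent point with law $p$. For fixed $u,v$, both $Z^{uv}$ and $(Y_B,Z^{uv}_{-B})$ have law $p$, and $Y_C=c$. Hence $\mathbb Es_{Z^{uv}}(Y)=\mathbb Ef(Y)$.

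For $i\notin C$ and given $Y_i$, the average $q^{-1}\sum_a|Y_i-W_i^a|$ has variance at most $1/(4q)$. By Lemma 3.4, its square has expectation at most $\mu_i(1-\mu_i)+1/(4q)$. For $i\in C$, the last bracket in (7) equals $\mu_i(1-\mu_i)$ at $y_i=c_i=\mu_i$. Thus

$$\mathbb Em(Y)\ \ge\ \mathbb Ef(Y)-Q_\alpha(\mu)-\frac1{4q}\sum_i\alpha_i ,$$

and $\mathbb Ef(Y)-Q_\alpha(\mu)\ge f_{\mathcal B}(\mu)-Q_\alpha(\mu)\ge\mathscr L(\mu)$. □

### 3.3. Choice of the distributions

Lemma 3.5 controls the mean of $m$ under $p$, whereas a lower bound depends on its minimum. The two are brought together by online minimization, in the manner of the smoothness arguments of Roughgarden (2015). Two known regret bounds are used. Short proofs of both are included in Appendix A.

Divide $f$, $[H]$, $\alpha$ and $\varepsilon$ by $\Gamma$, so that $\Gamma=1$, $\alpha_i\le\frac12$ and $\varepsilon\le1$. Set

$$N=\lceil6n/\varepsilon\rceil,\qquad T=\lceil(102n^2/\varepsilon)^3\rceil,$$

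and choose a prime $q\in[N,2N]$. Let $D$ be the union of the blocks. Starting from $c^1=0\in[0,1]^C$ and $\lambda^1=0\in[-1,1]^n$, perform the following steps for $t=1,\dots,T$.

*Step 1.* Let $p_t$ be the law of the point $Y$ with $Y_C=c^t$ and
$$Y_D=\arg\min_{y_D\in\mathbb G^D}\ \sum_{s<t}g_s(y_D,c^t)-\sigma^Ty_D,$$
where $\sigma$ is uniform on $[0,T^{2/3}]^D$.

*Step 2.* Draw $q$ independent points from $p_t$ and form the function $m_t$ of (7). Put $g_t(y)=m_t(y)+(\lambda^t)^T(x-y)$. Denote the first point drawn by $X^t$.

*Step 3.* Let $c^{t+1}$ be the projection of $c^t-\nabla_Cg_t/(2\sqrt T)$ onto $[0,1]^C$. Let $\lambda^{t+1}$ be the projection of $\lambda^t+2(x-X^t)/\sqrt T$ onto $[-1,1]^n$.

After the last iteration, put

$$\bar\lambda=\frac1T\sum_t\lambda^t,\qquad\beta=\min_{y\in\mathbb G^n}\frac1T\sum_tg_t(y),\qquad\ell(y)=\beta-\frac nN+\bar\lambda^T(y-x).$$

The minimization in Step 1 separates into one problem of the form (5) for each block, and its solution is almost surely unique. The coordinates of $\sigma$ are independent, so $p_t$ is a product distribution. The calculation of $\beta$ separates in the same way.

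*Proof of Theorem 3.1.* Each $g_t$ is 2-Lipschitz in the 1-norm, and every point of the box is within distance $n/(2N)$ of $\mathbb G^n$. Lemma 3.5 therefore gives, for all $y$ in the box,

$$f(y)\ \ge\ \frac1T\sum_tm_t(y)=\frac1T\sum_tg_t(y)+\bar\lambda^T(y-x)\ \ge\ \ell(y).$$

This is property 1.

Each $g_t$ is the sum of a function of $y_D$ and an affine function of $y_C$. Apply Lemma A.2 to the first part, and Lemma A.1 with $R=\sqrt n$ and $G=2\sqrt n$ to the second. For every outcome,

$$\beta\ \ge\ \frac1T\sum_t\int g_t\,dp_t-13n^2T^{-1/3}-2nT^{-1/2}. \tag{8}$$

Lemma A.1, applied to the multipliers with $R=2\sqrt n$ and $G=\sqrt n$, gives

$$\frac1T\sum_t(\lambda^t)^T(x-X^t)\ \ge\ \Big\|x-\frac1T\sum_tX^t\Big\|_1-2nT^{-1/2}. \tag{9}$$

Let $\mu^t$ be the mean of $p_t$, and put $\bar\mu=\mathbb E\,T^{-1}\sum_t\mu^t$. The earlier iterations determine $p_t$ and $\lambda^t$. Conditionally on them, $X^t$ has mean $\mu^t$ and Lemma 3.5 applies to $m_t$. Hence

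$$\mathbb E\int g_t\,dp_t\ \ge\ \mathbb E\mathscr L(\mu^t)+\mathbb E\big[(\lambda^t)^T(x-X^t)\big]-\frac nq .$$

Average over $t$ and use (8), (9) and the convexity of $\mathscr L$ and of the norm. The result is

$$\mathbb E\,\ell(x)\ \ge\ \mathscr L(\bar\mu)+\|x-\bar\mu\|_1-17n^2T^{-1/3}-\frac nq-\frac nN\ \ge\ \mathscr L(x)-\frac\varepsilon2 .$$

The last inequality uses Lemma 2.2 and the fact that each of the three error terms is at most $\varepsilon/6$.

It remains to pass from the expectation to a probability. The random variable $\check f(x)-\ell(x)$ is nonnegative by property 1. Put $\rho=\check f(x)-\mathscr L(x)$, so that $0\le\rho\le Q_\alpha(x)\le n/8$. By Markov's inequality,

$$\Pr\big(\ell(x)<\mathscr L(x)-\varepsilon\big)\ \le\ \frac{\rho+\varepsilon/2}{\rho+\varepsilon}\ \le\ 1-\frac{\varepsilon}{3n}.$$

Run the procedure $\lceil(3n/\varepsilon)\ln(1/\delta)\rceil$ times independently, and keep the function with the largest value at $x$. Together with Lemma 2.2, this gives property 2. Each run solves at most $n(Tq+1)$ block problems, each with at most $Tq^2$ terms involving $f$. □

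### 3.4. Tractability of the block problems

The *graph* of a block $B$ joins distinct $i,j\in B$ when $[\underline a_{ij},\overline a_{ij}]\ne[0,0]$. The block is *balanced* if there are signs $\xi_i=\pm1$ such that $\xi_i\xi_j[\underline a_{ij},\overline a_{ij}]\subseteq(-\infty,0]$ for all distinct $i,j\in B$.

**Theorem 3.6.** *Fix $k$. Suppose that each block is balanced or has a graph of treewidth at most $k$. The latter holds for every block of at most $k+1$ variables. Then the total work in Theorem 3.1 is polynomial in $n$, $\Gamma/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Let $h(y_B)$ be the first sum in (5). Inclusion–exclusion gives $h=\sum_{S\subseteq B}h_S$, where

$$h_S(y_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h(y_{S'},0).$$

If $S$ contains nonadjacent indices $i,j$, then $h_S$ is a signed sum of mixed differences in $y_i$ and $y_j$. These vanish because $\partial_{ij}h=0$. Only cliques remain. For treewidth at most $k$, there are $O(|B|)$ cliques, each of size at most $k+1$. A tree decomposition of width $k$ can be found in linear time (Bodlaender, 1996), and dynamic programming over it solves (5) with $O(|B|)$ tables of size $(N+1)^{k+1}$.

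For a balanced block, the signs are found by propagation along the edges of the graph. Reflect the variables with $\xi_i=-1$. All mixed derivatives of $h$ are then nonpositive, so the objective of (5) is submodular on $\mathbb G^B$. As in Bach (2019), this lattice is identified with a family of subsets of an $N|B|$-element set that is closed under union and intersection. Submodular functions on such a family can be minimized in strongly polynomial time (Schrijver, 2000). □

No condition is placed on the entries that connect different blocks.

### 3.5. Calculation of α

Any method that shifts an interval matrix to positive semi-definiteness can be applied to $[H]_{\mathcal B}$. The scaled Gerschgorin theorem gives (1) for $i\in C$, and

$$\alpha_i=\frac12\sum_{j\notin B}|a|_{ij}\frac{d_j}{d_i}\qquad\text{for }i\in B\in\mathcal B. \tag{10}$$

A shift that has already been calculated for $[H]$ can also be reduced directly.

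**Theorem 3.7.** *Let $\alpha^0\ge0$ be such that $[H]+2\operatorname{diag}(\alpha_i^0)$ is positive semi-definite. Take as blocks the sets $\{i\}$ with $\underline a_{ii}<0$, and put*

$$\alpha_i=\alpha_i^0-\tfrac12\max\{-\underline a_{ii},0\}.$$

*Then $\alpha\ge0$, condition (6) holds, and*

$$\mathscr L\ \ge\ \max\{\,f-Q_{\alpha^0},\ \check f-Q_\alpha\,\}.$$

*If $\alpha^0$ is given by (1), then $\alpha$ is given by (2).*

*Proof.* Semi-definiteness implies $\underline a_{ii}+2\alpha_i^0\ge0$, so $\alpha\ge0$. If $A\in[H]_{\mathcal B}$, then $A-2\operatorname{diag}(\alpha_i^0-\alpha_i)\in[H]$. This proves (6).

The function $g=f-Q_{\alpha^0-\alpha}$ is at most $f$ and is convex in each variable that forms a block. If $Y$ has a product distribution with mean $x$, Jensen's inequality in one variable at a time gives $\mathbb Ef(Y)\ge\mathbb Eg(Y)\ge g(x)$. Hence $f_{\mathcal B}-Q_\alpha\ge f-Q_{\alpha^0}$. The right-hand side is convex, so it is at most $\mathscr L$. The other bound is Lemma 2.2, and (2) follows by substitution. □

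The theorem applies in particular to the shift $\alpha^0$ with the smallest $d_{\max}$, however it is obtained.

*Illustrative example.* Adjiman *et al.* (1998) study $\cos x\sin y-x/(y^2+1)$ on $[-1,2]\times[-1,1]$, with

$$[H]=\begin{pmatrix}[-0.84148,\,0.84148]&[-3,\,2.84148]\\ [-3,\,2.84148]&[-40.84148,\,32.84148]\end{pmatrix}.$$

For $d=(3,2)$, they report $\alpha=(1.43,\,22.68)$ and $d_{\max}=25.87$. By (3), no subtracted term that is valid for this whole matrix has a maximum below $21.36$. Formula (2) gives $\alpha=(1,\,2.25)$ and $d_{\max}=4.5$, and all block problems are univariate.

### 3.6. Lower bounds and constraints

**Theorem 3.8.** *Let $f_0,\dots,f_M$ be functions on the same box, each with its own blocks and parameters satisfying (6). Let $\mathscr L_0,\dots,\mathscr L_M$ be their block underestimators, let $\Gamma$ satisfy (4) for all of them, and let $0<\varepsilon\le\Gamma$ and $0<\delta<1$. With $(M+1)\lceil(2n\Gamma/\varepsilon)^2\rceil$ applications of Theorem 3.1, one can compute a number $\zeta$ such that always $\zeta\le\min_x\max_jf_j(x)$ and, with probability at least $1-\delta$,*

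$$\zeta\ \ge\ \min_x\max_j\mathscr L_j(x)-\varepsilon .$$

*For a single function, this gives $\min f-d_{\max}(\alpha)-\varepsilon\le\zeta\le\min f$.*

*Proof.* Perform $T'=\lceil(2n\Gamma/\varepsilon)^2\rceil$ iterations. At the current point $x^t$, apply Theorem 3.1 to every $f_j$, with tolerance $\varepsilon/2$ and failure probability $\delta/((M+1)T')$. Let $\ell_t$ be the resulting function with the largest value at $x^t$. By construction, its slopes on the unit box are at most $\Gamma$ in absolute value. Update $x^t$ as in Lemma A.1, with $R=\sqrt n$ and $G=\Gamma\sqrt n$, and put $\zeta=\min_y\sum_t\ell_t(y)/T'$.

Validity follows from $\ell_t\le\max_jf_j$. Lemma A.1 gives $\zeta\ge\sum_t\ell_t(x^t)/T'-\varepsilon/2$. If no application fails, then $\ell_t(x^t)\ge\max_j\mathscr L_j(x^t)-\varepsilon/2$ for every $t$. The last statement follows from Lemma 2.2 and $\min\check f=\min f$. □

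In a branch-and-bound algorithm, $f_0$ is the objective minus the current cutoff value, and $f_j\le0$ are the constraints, with each equality written as two inequalities. The box can be discarded whenever $\zeta>0$. With the parameters of Theorem 3.7, this happens with probability at least $1-\delta$ for every box on which the maximum of the classical αBB underestimators exceeds $\varepsilon$ everywhere.

## 4. Assessment of the bound

### 4.1. Comparison with separable perturbations

The gain does not depend on overestimation in the interval Hessian. For $n\ge2$ and an integer $K\ge1$, consider on the unit box

$$f(x)=\frac1{2n}\Big(\sum_i\varphi(x_i)\Big)^2,\qquad\varphi(t)=t+\frac{\sin2\pi Kt}{2\pi K}.$$

The minimum of $f$ is zero, and its mixed derivatives lie in $[0,4/n]$. With every variable as a block and $d_i=1$, formula (10) gives $d_{\max}=(n-1)/2$, and $\Gamma=6$ satisfies (4). Theorem 3.8 thus gives, with high probability, a lower bound of at least $-(n-1)/2-\varepsilon$. Its cost does not depend on $K$.

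Now let $f+\sum_i\psi_i(x_i)$ be any convex underestimator of $f$. The $\psi_i$ may be quadratic, exponential or piecewise quadratic, or of any other form, and they may be chosen with full knowledge of $f$. Fixing all other variables at $0$, and then at $1$, shows that both $\chi_i=\psi_i+\varphi^2/(2n)$ and $\chi_i+\frac{n-1}n\varphi$ are convex. As a measure, $\chi_i''$ is therefore at least $\frac{n-1}n\,2\pi K\max\{\sin2\pi Kt,0\}$. Hence

$$\frac{\chi_i(0)+\chi_i(1)}2-\chi_i(\tfrac12)\ \ge\ \frac{n-1}n\,\pi K\int_0^1\min\{t,1-t\}\max\{\sin2\pi Kt,0\}\,dt=\frac{(n-1)K}{4n}.$$

The same difference for $\varphi^2/(2n)$ equals $1/(8n)$. Moreover, $\sum_i\psi_i(0)\le0$, $\sum_i\psi_i(1)\le0$ and $f(x^M)=n/8$. The value of the underestimator at $x^M$ is consequently at most

$$\frac{n+1}8-\frac{(n-1)K}4 .$$

The error of every such lower bound grows at least linearly in $K$, while that of the block method stays bounded.

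### 4.2. Optimality of the constant

When every variable is a block and $\alpha$ is given by (10), the single function $s_{x^M}(y)-\sum_i\alpha_i(y_i-x^M_i)^2$ already underestimates $f$ to within $2d_{\max}$, by Lemma 3.2. Theorem 3.8 guarantees the error $d_{\max}+\varepsilon$. The next result shows that no further constant factor can be gained in general. Its proof hides a random sign vector, as do the lower bounds of Feige *et al.* (2011).

**Theorem 4.1.** *Let $v^1,\dots,v^J\in\mathbb R^n$ be nonzero nonnegative vectors with $\|v^k\|_1^2\ge\nu\|v^k\|_2^2$, and put $(\gamma_{ij})=\sum_kv^k(v^k)^T$. Let $[H]$ have off-diagonal entries $[-\gamma_{ij},\gamma_{ij}]$ and diagonal entries containing $[-\gamma_{ii},0]$. On the unit box, formula (10) with single-variable blocks and $d_i=1$ then gives $d_{\max}=\frac18\sum_{i\ne j}\gamma_{ij}$.*

*Let $\mathcal F$ be the class of $C^2$ functions with Hessian in $[H]$ and $|\partial_if|\le\sum_j\gamma_{ij}$, and let $0<\theta<\frac14$. Consider a randomized algorithm that knows $[H]$ and accesses $f$ only by evaluating it and its derivatives at no more than $e^{2\theta^2\nu}/(8J)$ points. Suppose that, for every $f\in\mathcal F$, its output is at most $\min f$ with probability at least $\frac34$. Then, for some $f\in\mathcal F$, its output is at most $\min f-(1-4\theta)^2d_{\max}$ with probability at least $\frac12$.*

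*Proof.* Choose a smooth even function $\phi$ that vanishes on $[-\theta,\theta]$, with $0\le\phi''\le1$ everywhere and $\phi''(t)=1$ for $|t|\ge2\theta$. For $\xi\in\{-1,1\}^n$, put

$$t_k(y)=\frac1{\|v^k\|_1}\sum_iv_i^k\xi_i\big(y_i-\tfrac12\big),\qquad f_\xi(y)=-\sum_k\|v^k\|_1^2\,\phi(t_k(y)).$$

Then $\partial_{ij}f_\xi=-\xi_i\xi_j\sum_k\phi''(t_k)v_i^kv_j^k$ and $|\phi'(t_k)|\le\frac12$, so $f_\xi\in\mathcal F$. At the vertex $y_i=(1+\xi_i)/2$, every $t_k$ equals $\frac12$. Since $\phi(\frac12)\ge(1-4\theta)^2/8$ and $\sum_k\|v^k\|_1^2\ge8d_{\max}$,

$$\min f_\xi\le-(1-4\theta)^2d_{\max}.$$

Run the algorithm on the zero function, which belongs to $\mathcal F$, and draw $\xi$ uniformly and independently of this run. For each evaluated point $y$ and each $k$, Hoeffding's inequality gives $\Pr(|t_k(y)|\ge\theta)\le2e^{-2\theta^2\nu}$. With probability at least $\frac34$, the function $f_\xi$ therefore vanishes near every evaluated point. In that case, the run on $f_\xi$ with the same random choices has the same output. The output on $f_\xi$ is at most $\min f_\xi$ with probability at least $\frac34$. Hence the output on the zero function is at most $-(1-4\theta)^2d_{\max}$ with probability at least $\frac12$. □

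For instance, take $J=1$ and $v^1=(1,\dots,1)$, so that $\nu=n$. The mixed derivatives then lie in $[-1,1]$ and the first derivatives in $[-n,n]$. By Theorems 3.8 and 4.1, the smallest error that polynomially many evaluations can guarantee is $(1+o(1))\,n^2/8$, however far the diagonal intervals extend beyond $[-1,0]$.

## 5. Conclusions

The αBB condition is needed only for the part of the interval Hessian that lies outside a chosen family of diagonal blocks. The nonconvexity inside the blocks can be handled by polynomially many single-block minimizations, with no loss of rigour and with the usual αBB expression bounding the distance to the convex envelope. For general twice-differentiable functions, this removes all negative diagonal entries from the calculation of α. For the interval Hessians of Theorem 4.1 with large $\nu$, the remaining constant is essentially the best possible for methods based on a small number of evaluations. No such claim is made for every interval Hessian. The polynomial bounds of Section 3.3 are of high degree, and the practical performance of the procedure has not been studied.

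## Appendix A. Two regret bounds

Both lemmas hold for every sequence of functions. They can therefore be applied to each outcome of the procedure in Section 3.3.

### A.1. Projected gradient steps

**Lemma A.1** (Zinkevich, 2003). *Let $U$ be a compact convex set of Euclidean diameter at most $R$, and let $g_1,\dots,g_T$ be affine functions with $\|\nabla g_t\|_2\le G$. Let $u^1\in U$, and let $u^{t+1}$ be the projection of $u^t-\eta\nabla g_t$ onto $U$, where $\eta=R/(G\sqrt T)$. Then $\sum_t(g_t(u^t)-g_t(u))\le RG\sqrt T$ for all $u\in U$.*

*Proof.* The projection does not increase the distance to $u$, so

$$2\eta\big(g_t(u^t)-g_t(u)\big)\le\|u^t-u\|_2^2-\|u^{t+1}-u\|_2^2+\eta^2G^2 .$$

Summing over $t$ gives the claim. □

### A.2. Perturbed minimization

The method in the next lemma is that of Kalai and Vempala (2005). Its analysis for nonconvex functions is due to Agarwal *et al.* (2019), and a better rate was obtained by Suggala and Netrapalli (2020).

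**Lemma A.2.** *Let $U\subset[0,1]^k$ be finite and nonempty, and let $g_1,\dots,g_T$ be 2-Lipschitz on $U$ in the 1-norm. Let $y^t(\sigma)$ minimize $\sum_{s<t}g_s(y)-\sigma^Ty$ over $U$. If $\sigma$ is uniform on $[0,T^{2/3}]^k$, then*

$$\frac1T\sum_t\mathbb E\,g_t(y^t(\sigma))\ \le\ \min_{y\in U}\frac1T\sum_tg_t(y)+13k^2T^{-1/3}.$$

*Proof.* Put $S=T^{2/3}$, $h=T^{1/3}$ and $g_0(y)=-\sigma^Ty$. Since $y^{r+1}$ minimizes $\sum_{t=0}^rg_t$, induction on $r$ gives $\sum_{t=0}^rg_t(y^{t+1})\le\sum_{t=0}^rg_t(y)$ for all $y\in U$. Hence

$$\sum_{t=1}^Tg_t(y^t)\ \le\ \sum_{t=1}^Tg_t(y)+kS+2\sum_{t=1}^T\|y^t-y^{t+1}\|_1 . \tag{11}$$

Fix $i$, and let $\sigma'$ be $\sigma$ with its $i$th coordinate increased by $h$. Suppose that $u$ minimizes $F(y)-\sigma^Ty$ and $v$ minimizes $F'(y)-(\sigma')^Ty$. Adding the two optimality inequalities gives

$$h(u_i-v_i)\le(F-F')(v)-(F-F')(u).$$

With $F=F'$, this shows that $y_i^{t+1}(\sigma')\ge y_i^{t+1}(\sigma)$. With $F-F'=-g_t$, whose values differ by at most $2k$, it shows that $y_i^t(\sigma)\le y_i^{t+1}(\sigma')+2k/h$. Therefore

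$$\max\{y_i^t(\sigma)-y_i^{t+1}(\sigma),\,0\}\ \le\ \frac{2k}h+\big(y_i^{t+1}(\sigma')-y_i^{t+1}(\sigma)\big).$$

The last bracket has expectation at most $h/S$, because it compares the averages of a $[0,1]$-valued function of $\sigma_i$ over $[h,S+h]$ and over $[0,S]$. The same argument applies with $t$ and $t+1$ exchanged. Thus $\mathbb E\|y^t-y^{t+1}\|_1\le2k(2k/h+h/S)$. Substitution in (11) bounds the average excess by

$$\frac{kS}T+4k\Big(\frac{2k}h+\frac hS\Big)=(8k^2+5k)\,T^{-1/3}\le13k^2T^{-1/3}.\qquad\square$$
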